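\documentclass{llncs}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Fp}{\mathbf{F}_{\mathbf{p}}}
\newcommand{\U}{\mathbin{\mathbf{U}}}
\newcommand{\R}{\mathbin{\mathbf{R}}}
\newcommand{\PL}{\textup{Prompt-LTL}\ensuremath{{\setminus}\mathbf{X}}}
\newcommand{\LX}{\textup{LTL}\ensuremath{{\setminus}\mathbf{X}}}
\newcommand{\rd}{\mathrm{rd}}
\newcommand{\rel}{\mathrm{rel}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\Kst}{K_{\mathrm{st}}}
\newcommand{\Krd}{K_{\mathrm{rd}}}
\newcommand{\init}{\mathsf{init}}
\newcommand{\wait}{\mathsf{wait}}
\newcommand{\done}{\mathsf{done}}
\newcommand{\sys}{A{\parallel}B^n}
\newcommand{\smartpar}[1]{\medskip\noindent\textbf{#1}}

\title{The Growth of Optimal Promptness Bounds in Disjunctive Systems and Their Extensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
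A Prompt-LTL specification holds if there is some bound on the time within which its prompt eventualities are met. We determine how the least such bound grows with the number $n$ of processes, for specifications that refer to a fixed number of processes and do not use the next operator. For disjunctive systems in which every process moves at least once in any $b$ steps, the least bound is $\Theta(1)$, $\Theta(n)$, $\Theta(b\cdot n^d)$ for an integer $d\ge0$, or infinite, provided that $n$ and $b/n$ exceed a constant depending on the system and the specification. Each case occurs, and the right one can be computed in polynomial space. If time is measured in asynchronous rounds, the least bound for large $n$ is $\Theta(n^d)$ or infinite, even in the presence of read/write registers and lossy broadcasts. With barrier synchronization the exponent remains computable, but can be any rational number that is at least $1$. With pairwise rendezvous, no algorithm distinguishes a constant bound from an infinite one.
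\end{abstract}

\section{Introduction}

Two questions arise for any protocol that is designed for an arbitrary number $n$ of processes: is it correct for every $n$, and how does its response time grow with $n$? The first is the subject of parameterized model checking. It is undecidable in general~\cite{Bloem}, but there are decision procedures for many communication primitives, among them pairwise rendezvous~\cite{GS}, disjunctive guards~\cite{EK,AJK}, read/write registers~\cite{EGM} and lossy broadcasts~\cite{DSTZ}. The second question is usually answered by hand, one protocol at a time.

Prompt-LTL~\cite{KPV} connects the two questions. Its operator $\Fp$ demands that an event happen within $k$ time units, and a system satisfies a formula if one $k$ works for all runs. For a single finite system, the least such $k$ can be computed~\cite{AETP}. Jacobs, Sakr and Zimmermann~\cite{JSZ} brought this logic to parameterized systems. They assume a scheduler that is fair with some bound $b$, and prove cutoffs for the question whether a suitable $k$ exists for each $n$ and $b$. For disjunctive systems, their result covers \emph{local} bounded fairness, which limits the delay only of the processes named in the formula. They leave open the case of \emph{global} bounded fairness, which limits the delay of every process. In that case $k$ can depend heavily on $n$, and a yes-or-no answer would not tell us how.

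Exact growth rates are known for the length of the computations of size-change programs~\cite{CDZ} and of vector addition systems that terminate in polynomial time~\cite{BCK,Zuleger}. For population protocols under random scheduling, upper bounds on the expected termination time can be derived automatically~\cite{BEK}. These results do not directly give promptness bounds. Our systems never terminate, and their processes may wait actively. Progress is forced only by the requirement that \emph{every} process moves, which amounts to a test for zero.

In this paper we compute the order of growth of the least $k$, for all disjunctive systems and all \PL{} formulas over a fixed number of processes. To our knowledge, no such result was known for this class or for the extensions that we consider.

\paragraph{\bf Motivating Example.}
Fix $d\ge1$. A server $A$ starts in state $\wait$ and may at any time move to $\done$, where it loops forever. It may also loop in $\wait$, but only while some client is in state $t_1$. Each of $n$ clients first chooses a level $i\in\{1,\dots,d\}$:
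\[
\init\longrightarrow r_i\longrightarrow t_i\longrightarrow u_i,
\qquad\qquad
u_i\xrightarrow{\ \exists\{t_{i+1}\}\ } r_i\quad\text{for } i<d.
\]
The states $r_i$ (``ready'') and $u_i$ (``used'') have self-loops, and $t_i$ (``transmitting'') has none. The guard says that a used client can become ready again only while a client of the next level transmits.

If every process moves at least once in any $b$ steps, then $\Fp\done$ holds for every $n$. In each fixed instance, the waiting time is linear in $b$. However, the levels behave like the digits of a counter, and we will see that the least bound is $\Theta(b\cdot n^d)$ once $n$ and $b/n$ are large enough. An argument that transfers bounds from a cutoff instance up to a constant factor cannot detect the factor $n^d$.

\paragraph{\bf Contributions.}
Our main results are summarized in Table~\ref{tab:results}. We measure time either in steps, as in~\cite{JSZ}, or in asynchronous rounds, where a round ends when every process has moved.

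For disjunctive systems we give the complete list of possible orders of the least bound in steps, as a function of both $n$ and $b$ (Theorem~\ref{thm:steps}). The upper bounds hold for all $b$, and the matching lower bounds hold when $n$ and $b/n$ are sufficiently large. For rounds, we show that the growth is polynomial with an integer exponent whenever the bound is finite, also if registers and lossy broadcasts are added (Theorem~\ref{thm:rounds}). Thus no such system has a worst-case response time of $\Theta(\log n)$, $\Theta(\sqrt n)$ or $\Theta(n\log n)$ rounds. Both classifications are computable in polynomial space. Integrality depends on the absence of barriers: with barriers, the finite exponents are exactly $0$ and the rationals $\ge1$, and they remain computable (Theorem~\ref{thm:barriers}).

\begin{table}[t]
\caption{Orders of the least bound for large $n$. The first row assumes that $b/n$ is large.}
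\label{tab:results}
\centering\small
\begin{tabular}{llll}
\toprule
Communication & Time & Possible orders & Computation\\
\midrule
disjunctive guards & steps & $1$, $n$, $b\,n^d$ ($d\in\Nat$), $\infty$ & PSPACE\\
+ registers, lossy broadcasts~~ & rounds~~ & $n^d$ ($d\in\Nat$), $\infty$ & PSPACE\\
+ barriers & rounds & $1$, $n^\alpha$ ($\alpha\in\mathbb{Q}_{\ge1}$), $\infty$~~ & computable\\
pairwise rendezvous & rounds & -- & undecidable\\
\bottomrule
\end{tabular}
\end{table}

We use several known tools: the alternating colors of Kupferman et al.~\cite{KPV}, the copying and flooding constructions from cutoff proofs~\cite{EK,AJK,JSZ}, and the abstraction of a configuration by its set of occupied states, whose precision for our primitives was established by Eichler et al.~\cite{EJW}. We describe the movement of a population by graphs, as do Bertrand et al.~\cite{BDGGG}, and our repeated decomposition into strongly connected components is in the spirit of~\cite{BCK,Zuleger}. For barriers we apply a theorem of Colcombet et al.~\cite{CDZ} on max-plus automata. What we add is a reduction from optimal promptness bounds to counting loops that loses only constant factors, matching bounds for that counting problem, and a construction that converts rounds into steps.

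\section{\PL{}, Clocks and Colors}

Formulas of \PL{} over a set $AP$ of propositions are built as follows:
\[
\varphi::=a\mid\neg a\mid\varphi\lor\varphi\mid\varphi\land\varphi\mid\varphi\U\varphi\mid\varphi\R\varphi\mid\Fp\varphi\qquad(a\in AP).
\]
A \emph{clock} is an unbounded function $t\colon\Nat\to\Nat$ with $t(0)=0$ and $t(i+1)-t(i)\in\{0,1\}$. Formulas are evaluated on an infinite word with a clock, relative to a bound $k$. The formula $\Fp\psi$ holds at position $i$ if $\psi$ holds at some $j\ge i$ with $t(j)-t(i)\le k$. The other operators are those of LTL. The clock $t(i)=i$ gives the usual semantics. Satisfaction is preserved when $k$ increases. It is not affected by repeating positions finitely often, if the repetitions get the same clock value.

A \emph{coloring} adds a fresh proposition $\kappa$ whose value changes infinitely often, and only between positions with equal clock values. A \emph{block} is a maximal interval $[i,j]$ of constant color, and its \emph{duration} is $t(j)-t(i)$. The \LX{} formula $\rel(\varphi)$ results from $\varphi$ by recursively replacing $\Fp\psi$ with
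\[
\bigl(\kappa\to\kappa\U(\neg\kappa\U\rel(\psi))\bigr)\land\bigl(\neg\kappa\to\neg\kappa\U(\kappa\U\rel(\psi))\bigr).
\]
The following is the alternating-color lemma of~\cite{KPV}, stated for general clocks.

\begin{lemma}[Alternating Colors]\label{lem:colors}
If all blocks have duration at most $k$ and $\rel(\varphi)$ holds, then $\varphi$ holds with bound $2k$. If all blocks have duration greater than $k$ and $\varphi$ holds with bound $k$, then $\rel(\varphi)$ holds.
\end{lemma}
\begin{proof}
At a position $i$ of the $m$th block, $\rel(\Fp\psi)$ says that $\rel(\psi)$ holds somewhere from $i$ up to the first position of block $m+2$. In the first case, all these positions are within time $2k$ of $i$. In the second case, they include all later positions within time $k$ of $i$. Both claims follow, for all positions, by induction on $\varphi$.
\qed
\end{proof}

\section{Parameterized Systems and Optimal Bounds}

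\subsection{System Model}

\smartpar{Processes.}
A \emph{process template} has a finite set of states, an initial state and labeled transitions. The system $\sys$ consists of one instance of a template $A$ and instances $B_1,\dots,B_n$ of a template $B$, with disjoint state sets $Q_A$ and $Q_B$. It may also have finitely many shared registers, each with a finite domain and an initial value. A \emph{configuration} gives the states of all processes and the values of all registers. There are four kinds of steps.
\begin{itemize}
\item \emph{Disjunctive guard.} One process takes a transition labeled $\exists H$, where $H\subseteq Q_A\cup Q_B$. This requires that another process is in a state of $H$. For $H=Q_A\cup Q_B$ we call the transition unguarded.
\item \emph{Register access.} One process takes a transition that either reads a given value from a register or writes a given value to it, but not both.
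\item \emph{Lossy broadcast.} One process takes a transition labeled $!a$. In the same step, any set of other processes, possibly empty, take transitions labeled $?a$.
\item \emph{Barrier.} All processes simultaneously take transitions that are labeled with the same barrier name.
\end{itemize}
A system is \emph{disjunctive} if it uses only the first kind, and \emph{barrier-free} if it uses only the first three. A process \emph{moves} in a step if it takes a transition, possibly a self-loop. Steps record which processes move.

\smartpar{Runs and Fairness.}
A \emph{run} is an infinite path from the initial configuration. It is \emph{fair} if every process moves infinitely often. A finite path is \emph{complete} if every process moves in it. A run is \emph{$b$-fair} if every factor of $b$ steps is complete. This is global $(b-1)$-bounded fairness in the terminology of~\cite{JSZ}.

\smartpar{Rounds.}
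The number $\rd(\sigma)$ of \emph{rounds} of a finite path $\sigma$ is the largest number of complete factors of $\sigma$ that share no step. We have
\[
\rd(\sigma)+\rd(\sigma')\le\rd(\sigma\sigma')\le\rd(\sigma)+\rd(\sigma')+1.
\]
The \emph{round clock} of a fair run maps $i$ to the number of rounds of its prefix of length $i$. During a factor $\sigma$ it advances by $\rd(\sigma)$ or $\rd(\sigma)+1$.

\subsection{Optimal Bounds}

A \emph{specification} is a \PL{} formula $\varphi$ whose propositions are states of $A,B_1,\dots,B_h$, for some fixed $h\ge0$. By symmetry, this covers universal quantification over $h$ distinct indices. For $n>h$, we define two values in $\Nat\cup\{\infty\}$:
\begin{itemize}
\item $\Kst(n,b)$ is the least $k\ge1$ such that all $b$-fair runs of $\sys$ satisfy $\varphi$ with bound $k$ under the clock $t(i)=i$;
\item $\Krd(n)$ is the least $k\ge1$ such that all fair runs of $\sys$ satisfy $\varphi$ with bound $k$ under the round clock.
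\end{itemize}
So $\sys$ satisfies $\varphi$ under global bounded fairness, in the sense of~\cite{JSZ}, iff $\Kst(n,b)$ is finite for all $b$. If $\varphi$ says that $B_1$ promptly reaches a final state, then $\Krd$ is the usual worst-case round complexity of the protocol.

All constants, including those hidden in asymptotic notation, depend only on $A$, $B$ and $\varphi$. We say that a function is $\Theta(n^\infty)$ if it is infinite for all sufficiently large $n$.

\section{From Promptness Bounds to Loops}

In this section we fix $A$, $B$ and $\varphi$, and allow all four kinds of steps. We show that the blocks of a counterexample can be optimized independently of each other, and that optimizing a block amounts to counting loops.

\subsection{Witnesses and Types}

We call $A,B_1,\dots,B_h$ the \emph{observed} processes, and the others \emph{anonymous}. The \emph{width} of a path is its number of anonymous processes, which is always positive.

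Let $\mathcal A$ be a B\"uchi automaton for $\neg\rel(\varphi)$ whose states have polynomial size and whose transitions can be recognized in polynomial time~\cite{VW}. The \emph{monitored system} extends configurations by a color and a state of $\mathcal A$. It has additional steps, called \emph{flips}, which switch the color and move no process. In every flip, and in every step that moves an observed process, $\mathcal A$ takes a transition on the letter of the configuration being left. In all other steps it keeps its state. A step is \emph{accepting} if $\mathcal A$ takes a transition into an accepting state. Flips are ignored by both clocks and by $b$-fairness. The \emph{control state} of a configuration comprises everything except the states of the anonymous processes, and $\mathcal C$ is the finite set of control states.

A \emph{witness} is a fair run of the monitored system with infinitely many flips and infinitely many accepting steps. On a fair run, $\mathcal A$ reads the colored word of the run up to stuttering, and \LX{} is insensitive to stuttering. Hence witnesses correspond to the fair runs that, with infinitely many flips inserted, violate $\rel(\varphi)$. We identify the blocks of a witness with the paths between its flips.

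\begin{lemma}[Witnesses]\label{lem:witness}
Let $k\ge1$, and consider witnesses of width $n-h$.
\begin{enumerate}
\item If $\Krd(n)>2k$, some witness has at least $k-1$ rounds in every block. If some witness has more than $k$ rounds in every block, then $\Krd(n)>k$.
\item If $\Kst(n,b)>2k$, some $b$-fair witness has $k$ steps in every block. If some $b$-fair witness has more than $k$ steps in every block, then $\Kst(n,b)>k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given a run that violates $\varphi$ with bound $2k$, insert a flip whenever the clock reaches a new multiple of $k$, and apply the first part of Lemma~\ref{lem:colors}. The other implications follow from its second part.
\qed
\end{proof}

A \emph{segment} is a finite path of the monitored system that has no flips and starts in an arbitrary configuration. The \emph{effect} of an anonymous process in a segment is the triple $(q,e,q')$ of its first state, a bit telling whether it moves, and its last state. The \emph{type} of the segment is $(c,O,c',S)$, where $c,c'$ are the first and last control states and $S$ is the set of effects. The component $O$ records which observed processes move and whether an accepting step occurs. There are finitely many types, and the type of a segment determines whether it is complete.

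\subsection{Copying, Gluing and Replacing}

To any path we can add a \emph{copy} $p'$ of an anonymous process $p$, starting in the same state as $p$. When $p$ receives a broadcast or passes a barrier, $p'$ does the same in that step. When $p$ takes a guarded transition, reads, writes or sends, $p'$ does the same in a new step immediately before, with no receivers. The new step is enabled, moves no observed process, and leaves the original step enabled.

An \emph{extension} of a path is obtained by repeatedly adding copies. If we group each new step with the original step that it precedes, then all segments of the path keep their types. Thus extension preserves completeness, does not decrease the number of rounds or steps, and maps witnesses to witnesses. If $\sigma$ has length $|\sigma|$, an extension of width $m$ has length at most $m|\sigma|$.

The \emph{abstraction} of a configuration consists of its control state and the set of states occupied by anonymous processes. The next lemma expresses the precision of this abstraction~\cite{EJW}, with a count of the processes needed.

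\begin{lemma}[Gluing]\label{lem:glue}
Let $\sigma_1,\dots,\sigma_k$ be finite paths such that each ends with the abstraction with which the next begins. After renaming, suitable extensions of them can be concatenated into a path whose width is the sum of their widths.
\end{lemma}
\begin{proof}
Let $k=2$. For every process of $\sigma_2$, add to $\sigma_1$ a copy of a process that ends where the former begins. For every original process of $\sigma_1$, add to $\sigma_2$ a copy of a process that begins where the former ends. The general case follows by induction.
\qed
\end{proof}

\begin{lemma}[Replacement]\label{lem:replace}
Let $\sigma,\sigma'$ be segments of the same type, and let $m$ be the width of $\sigma'$. If each effect in $\sigma$ is shared by at least $m$ processes, then some extension of $\sigma'$ has, after renaming, the same processes as $\sigma$, each with the same effect as in $\sigma$.
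\end{lemma}
\begin{proof}
Each effect of the type occurs in $\sigma'$ at least once and at most $m$ times. Add copies until the multiplicities agree with those in $\sigma$.
\qed
\end{proof}

This extension can be substituted for $\sigma$ in any path. It has the same first and last configurations as $\sigma$, the same processes move in it, and it has an accepting step iff $\sigma$ has one. Therefore, replacing any family of disjoint segments in a witness yields a witness.

A set $T$ of types is \emph{feasible} if there is a witness, of any width, all of whose blocks have types in $T$. In such a witness some configuration recurs after infinitely many flips. Choose two of these occurrences between which all processes move and an accepting step is taken. This gives a witness with block sequence
\[
\beta_1\cdots\beta_l\,(\beta_{l+1}\cdots\beta_s)^\omega .
\]
We fix one such lasso for each feasible $T$. If its width is $m_T$ and $n\ge h+m_T$, let $x_{T,n}$ be an extension of width $n-h$ in which each of its anonymous processes has at least $N_{T,n}=\lfloor(n-h)/m_T\rfloor$ instances, itself included.

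For a type $\tau$, let $r_\tau(m)$ be $1$ plus the supremum of $\rd(\sigma)$ over all segments $\sigma$ of type $\tau$ and width at most $m$, where $\sup\emptyset=0$.

\begin{lemma}[Reduction to Types]\label{lem:reduction}
Suppose that $r_\tau(m)=\Theta(m^{\alpha_\tau})$ with $\alpha_\tau\in[0,\infty]$ for every type $\tau$. Then $\Krd(n)=\Theta(n^\alpha)$ for
\[
\alpha=\max_{T\text{ feasible}}\ \min_{\tau\in T}\ \alpha_\tau ,
\]
where $\max\emptyset=0$. If $\alpha$ is finite, then $\alpha\le|Q_B|-1$.
\end{lemma}
\begin{proof}
If $\Krd(n)>2k$, the types of the blocks of the witness from Lemma~\ref{lem:witness} form a feasible set $T$, and $k\le r_\tau(n-h)$ for all $\tau\in T$. This gives the upper bound.

Conversely, let $T$ be feasible and $n$ large. By Lemma~\ref{lem:replace}, each block of $x_{T,n}$ can be replaced by an extension of any segment that has the same type $\tau$ and width at most $N_{T,n}=\Omega(n)$. Choose one with $\Omega(n^{\alpha_\tau})$ rounds, or with as many rounds as desired if $\alpha_\tau=\infty$. Lemma~\ref{lem:witness} gives the lower bound.

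For the last claim, let $k-1=O(n^{|Q_B|-1})$ be the number of configurations of width $n-h$ up to renaming of anonymous processes. If $\Krd(n)>2k$, every block of the witness from Lemma~\ref{lem:witness} has a complete factor whose endpoints agree up to a renaming. Repeating this factor under the successive powers of the renaming leads back to its first configuration. We can insert such cycles into all blocks as often as we like, so $\Krd(n)=\infty$.
\qed
\end{proof}

\subsection{Loops}

In the \emph{history system}, the state of an anonymous process is its effect $(q,e,q')$ so far, and the control state is the triple $(c,O,c')$ so far. The added information is updated deterministically and has no influence on which steps are enabled. Hence copying and Lemma~\ref{lem:glue} apply to the history system as well. A configuration is \emph{fresh} if it records an empty segment. A segment has type $\tau$ iff, executed from a fresh configuration, it ends with abstraction $\tau$. We write $\pi\sqsubseteq\tau$ if $\pi$ is the type of a prefix of a segment of type $\tau$.

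Let $\pi$ be a type with set of effects $S$. A \emph{loop at $\pi$} is a segment of the history system that begins and ends with abstraction $\pi$. Its \emph{graph} is the set of pairs $(z,z')\in S\times S$ such that some anonymous process begins in $z$ and ends in $z'$. In this graph, every element of $S$ has an incoming and an outgoing edge. Extensions of a loop are loops with the same graph. A loop may change the number of processes in a state, so in general it cannot be repeated forever.

Let $\mathcal G_\pi$ be the set of graphs of complete loops at $\pi$. Let $M_\pi(m)$ be $1$ plus the supremum of all $k$ such that some path of width at most $m$ is a concatenation of $k$ complete loops at $\pi$.

\begin{lemma}[Reduction to Loops]\label{lem:loops}
If $M_\pi(m)=\Theta(m^{\delta_\pi})$ for all types $\pi$, then $r_\tau(m)=\Theta(m^{\alpha_\tau})$ with $\alpha_\tau=\max_{\pi\sqsubseteq\tau}\delta_\pi$.
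\end{lemma}
\begin{proof}
Take a segment of type $\tau$ with $k$ disjoint complete factors. Consider its empty prefix and the $k$ prefixes that end with these factors. If there are $C$ types, at least $(k+1)/C$ of these prefixes have the same type $\pi$, and their ends delimit complete loops at $\pi$. So $r_\tau(m)\le C\max_{\pi\sqsubseteq\tau}M_\pi(m)$.

Conversely, for $\pi\sqsubseteq\tau$ fix a segment $\sigma\sigma'$ of type $\tau$ and some width $w$, such that $\sigma$ has type $\pi$. Execute it from a fresh configuration, and glue any concatenation of loops at $\pi$ between $\sigma$ and $\sigma'$. The result starts in a fresh configuration and ends with abstraction $\tau$. So $M_\pi(m)\le r_\tau(m+2w)$.
\qed
\end{proof}

For Section~\ref{sec:steps} we need one more notion. A type is \emph{elastic} if some segment of this type visits a configuration of the monitored system twice.

\begin{lemma}[Effectiveness]\label{lem:pspace}
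The following can be decided in polynomial space: whether $\tau$ is a type, whether $\pi\sqsubseteq\tau$, whether $G\in\mathcal G_\pi$, whether $\tau$ is elastic, and, given a membership oracle for $T$, whether $T$ is feasible.
\end{lemma}
\begin{proof}
Apply the history construction twice, which gives an inner and an outer history, and allow each history to be restarted. Copying and gluing still apply, and abstractions have polynomial size. Whether a single step leads from one given abstraction to another can be decided in NP. Indeed, it suffices to keep one anonymous process for each pair of old and new state, together with the process that initiates the step and one that satisfies its guard. By Lemma~\ref{lem:glue}, for every sequence of such abstract steps and restarts, some path passes through the same abstractions in the same order. It remains to guess suitable sequences on the fly.

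For the first two questions, we search from a fresh abstraction for the inner history $\tau$, via $\pi$. For the third, we start with inner history $\pi$ and a fresh outer history. We look for a return to $\pi$ at which the outer history shows a complete loop with graph $G$. For the fourth, we restart the outer history at some point on the way to $\tau$. After one or more further steps, it must show that the control and all anonymous processes are back in their earlier states of the monitored system.

For feasibility we start from the initial abstraction. A flip is allowed only when the inner history belongs to $T$, and it restarts the inner history. The outer history is restarted after a guessed flip. After some later flip, it must show that the control and all anonymous processes are back, that all processes have moved, and that an accepting step has occurred. This describes precisely the lassos above.
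\qed
\end{proof}

\section{Round Bounds for Barrier-Free Systems}

In a barrier-free system we can add to any path an \emph{idle} process, which stays in an arbitrary state and never moves. This forces the exponents to be integers.

\begin{theorem}[Rounds]\label{thm:rounds}
For every barrier-free system and every specification, $\Krd(n)=\Theta(n^d)$ for some $d\in\{0,\dots,|Q_B|-1\}\cup\{\infty\}$, which can be computed in polynomial space. Every $d\in\Nat\cup\{\infty\}$ occurs for some disjunctive system.
\end{theorem}

Fix a type $\pi$ with set of effects $S$. All loops in this section are loops at $\pi$. We define relations on $S$ by
\[
E_0=S\times S,\qquad
U_i=\bigcup\{G\in\mathcal G_\pi\mid G\subseteq E_i\},\qquad
E_{i+1}=U_i^*\cap(U_i^*)^{-1},
\]
where $^*$ denotes reflexive and transitive closure. The classes of $E_{i+1}$ are the strongly connected components of $U_i$, and $E_{i+1}\subseteq U_i^*\subseteq E_i$. The \emph{depth} $\delta$ of $\pi$ is the least $i$ with $U_i=\emptyset$, or $\infty$ if there is none. The equivalences $E_i$ stabilize after at most $|S|-1$ refinements, so a finite depth is less than $|S|$. The next two lemmas show that $M_\pi(m)=\Theta(m^\delta)$.

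\begin{lemma}[Upper Bound for Loops]\label{lem:upper}
If $\delta$ is finite, then $M_\pi(m)\le(|S|m)^\delta$.
\end{lemma}
\begin{proof}
Define $y_i$ like $M_\pi(m)$, but using only loops whose graphs are contained in $E_i$. Then $y_0=M_\pi(m)$ and $y_\delta=1$. In a concatenation of such loops, every anonymous process follows a walk in $U_i$, and so it changes its $E_{i+1}$-class at most $|S|-1$ times. Hence at most $(|S|-1)m$ of the loops have a graph that is not contained in $E_{i+1}$. They separate stretches of at most $y_{i+1}-1$ loops each. Thus $y_i\le((|S|-1)m+1)\,y_{i+1}\le|S|m\,y_{i+1}$.
\qed
\end{proof}

\begin{lemma}[Lower Bound for Loops]\label{lem:lower}
If $\delta$ is finite, then $M_\pi(m)=\Omega(m^\delta)$. Otherwise $M_\pi(m)=\infty$ for all large $m$.
\end{lemma}
\begin{proof}
The graphs of loops, complete or not, are closed under composition. Given two loops, take one process for each pair $(p,p')$ such that $p$ ends the first loop in the state in which $p'$ begins the second. Let it behave as $p$ and then as $p'$. Every anonymous process of either loop occurs in a pair, so this is a concatenation of two extensions. The graphs are also closed under $G\mapsto G\cup\mathrm{Id}_S$, by adding idle processes. If $U_i\ne\emptyset$, then $U_i^*$ is a finite product of relations $G\cup\mathrm{Id}_S$ with $G\in\mathcal G_\pi$. So there is a \emph{repair loop} $\rho_i$ with graph $U_i^*$. Let $w_i$ be its width.

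\smartpar{Finite depth.}
The case $\delta=0$ is trivial. Let $\delta\ge1$ and $N\ge1$. For $i=\delta-1,\dots,0$, we construct a loop $X_i$ of width $O(N)$ whose graph is contained in $E_i$ and which is a concatenation of $N^{\delta-i}$ complete loops. Then $X_0$ proves the claim.

To obtain $X_{\delta-1}$, glue $N$ instances of a fixed complete loop with graph in $E_{\delta-1}$. Now suppose that $X_{i+1}$ is given, and call its anonymous processes \emph{regular}.
\begin{enumerate}
\item \textbf{(Repair)} Extend $X_{i+1}$ by $w_i$ copies, called \emph{helpers}, that end in the states in which the processes of $\rho_i$ begin. Then let the helpers execute $\rho_i$. A regular process that went from $z$ to $z'$ in $X_{i+1}$ satisfies $(z',z)\in E_{i+1}\subseteq U_i^*$. It can therefore copy a helper that goes from $z'$ to $z$ in $\rho_i$. In the resulting loop $Z$, all regular processes return to their first states, and each helper ends in the $E_i$-class in which it began. We count the repair as part of the last complete loop of $X_{i+1}$.
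\item \textbf{(Iteration)} Take the regular processes and $N$ groups of helpers, each group placed as at the beginning of $Z$. Execute $Z$ a total of $N$ times, using the $j$th group in the $j$th execution. Meanwhile, each member of another group copies a regular process that begins $Z$ in that member's current state. There is such a process, because the regular processes occupy all of $S$. The member then moves in every complete loop and returns to its state.
\end{enumerate}
The result is $X_i$. Its graph is contained in $E_i$, it has $N$ times as many complete loops as $X_{i+1}$, and its width exceeds that of $X_{i+1}$ by $Nw_i$.

\smartpar{Infinite depth.}
Choose $i$ with $E_{i+1}=E_i$, so that $U_i^*=E_i$. Take a complete loop with graph in $E_i$ and compose it with $\rho_i$. This gives a complete loop whose graph is exactly $E_i$. Extend it so that all edges are followed by the same number of processes. Since $E_i$ is symmetric, its first and last configurations then agree up to renaming, and it can be repeated forever.
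\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:rounds}]
The order of growth follows from Lemmas~\ref{lem:reduction}, \ref{lem:loops}, \ref{lem:upper} and~\ref{lem:lower}. By Lemma~\ref{lem:pspace}, we can compute $U_i$ from $E_i$ in polynomial space by enumerating graphs. The same then holds for the depths and for the exponents $\alpha_\tau$. Finally, $d$ is the largest $a\in\{0,\dots,2|Q_B|^2,\infty\}$ for which $\{\tau\mid\alpha_\tau\ge a\}$ is feasible, or $0$ if there is none. The values $0$ and $\infty$ are obtained with a valid and an unsatisfiable formula, and all other values with the following example.
\qed
\end{proof}

\paragraph{\bf Server Example.}
We show that the system from the introduction has $\Krd(n)=\Theta(n^d)$ for $\Fp\done$. Take a prefix of a run in which $A$ stays in $\wait$ and which is divided into complete pieces. Call a piece \emph{$i$-busy} if one of its steps starts with a client in $t_i$. Let $a_i$ be the number of such pieces, with $a_{d+1}=0$. Every piece is $1$-busy, because $A$ moves in it. One stay of a client in $t_i$ makes at most two pieces $i$-busy. In a stretch of pieces that are not $(i+1)$-busy, each client has at most one such stay. Hence $a_i+1\le(2n+1)(a_{i+1}+1)$, and there are fewer than $(2n+1)^d$ pieces.

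Conversely, send $N=\lfloor n/d\rfloor$ clients to each $r_i$, and let the remaining ones rest in $r_1$. We define schedules $P_i$ that treat the $N$ clients of level $i$ in turn. In $P_1$, the client enters $t_1$, the server loops, the client goes to $u_1$, and all clients take a self-loop. In $P_{i+1}$, each turn begins with $P_i$. Then the client enters $t_{i+1}$, the used clients of level $i$ return to $r_i$, and the client goes to $u_{i+1}$. The schedule $P_d$ has $N^d$ rounds with $A$ in $\wait$, and it can be continued to a fair run.

\section{Step Bounds for Disjunctive Systems}\label{sec:steps}

We now turn to the original setting of~\cite{JSZ}, in which the system is disjunctive and time is measured in steps. In such a system exactly one process moves in each step.

\begin{theorem}[Steps]\label{thm:steps}
For every disjunctive system and every specification, there are a constant $C$ and a function $f(n,b)$ in the list
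\[
1,\quad n,\quad b,\quad b\,n,\quad b\,n^2,\quad\dots,\quad b\,n^{|Q_B|-1},\quad\infty
\]
such that
\begin{align*}
\Kst(n,b)&\le C\cdot f(n,b)&&\text{for all $n>h$ and $b\ge1$, and}\\
\Kst(n,b)&\ge f(n,b)/C&&\text{for all $n\ge C$ and $b\ge Cn$.}
\end{align*}
The function $f$ can be computed in polynomial space. If $\Krd(n)=\Theta(n^d)$ with $1\le d\le\infty$, then $f=b\,n^d$. Each of $1$, $n$, $\infty$ and $b\,n^d$ with $d\in\Nat$ occurs.
\end{theorem}

A $b$-fair scheduler may spend up to $b$ steps on a round, but the system need not offer that many steps. We first show that any sufficiently long segment can be exchanged for one that offers arbitrarily many. The proof applies flooding with evacuation~\cite{AJK} to the history system, which ensures that the type is preserved.

\begin{lemma}[Long Segments Are Elastic]\label{lem:elastic}
There is a constant $C_0\in\Nat$ such that every segment of width $m$ and length greater than $C_0m$ has an elastic type.
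\end{lemma}
\begin{proof}
Let $C_0=4|Q_B|^3(h+2)|\mathcal C|$, and execute the segment $\sigma$ from a fresh configuration. For every history state $z$ that is visited by an anonymous process, let $\mathsf{first}_z$ and $\mathsf{last}_z$ be the first and the last position at which it is occupied. These positions cut $\sigma$ into at most $4|Q_B|^2$ intervals. There are at most $(h+2)m$ processes, so some process $p$ moves more than $|\mathcal C||Q_B|$ times within one interval. Two of these moves start at positions $i<j$ at which the monitored system has the same control state and the same state of $p$.

\begin{enumerate}
\item \textbf{(Flooding)} For every $z$, add an \emph{anchor} process. Until $\mathsf{first}_z$, it copies a process that is in $z$ at that position. It then stays in $z$ until $\mathsf{last}_z$. Afterwards it copies a process that is in $z$ at $\mathsf{last}_z$. It ends in the same history state as that process, so the type is unchanged. Suppose that $z$ is occupied in $\sigma$ at a position in $[i,j]$. Then $\mathsf{first}_z\le i\le\mathsf{last}_z$, because there is no cut in $(i,j]$. Hence the anchor of $z$ is in $z$ at position $i$.
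\item \textbf{(Replay)} At position $i$, insert a replay of those steps of $\sigma$ between $i$ and $j$ that are made by $p$ or by an observed process. The omitted steps do not change the control state of the monitored system. So the control and $p$ pass through the same states as in $\sigma$. Any guard that was satisfied by an anonymous process other than $p$ is now satisfied by an anchor.
\end{enumerate}
The replay is nonempty and returns to the configuration at position $i$. All its moves and accepting steps also occur in $\sigma$, so the type is still unchanged.
\qed
\end{proof}

Let $\alpha_\tau\in\Nat\cup\{\infty\}$ be the exponent of $r_\tau$ from the previous section. A round of width $m$ has more than $m$ steps, so Lemma~\ref{lem:elastic} shows that $\alpha_\tau=0$ if $\tau$ is not elastic. Define
\[
f_\tau(n,b)=
\begin{cases}
b\,n^{\alpha_\tau}&\text{if $\tau$ is elastic,}\\
n&\text{if $\tau$ is not elastic and some anonymous process moves in it,}\\
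1&\text{otherwise,}
\end{cases}
\]
where $b\,n^\infty=\infty$. These functions are linearly ordered on the region $b>n$. Let $f=\max_{T\text{ feasible}}\min_{\tau\in T}f_\tau$, and let $f=1$ if no set is feasible. We prove one lemma for each inequality of the theorem.

\begin{lemma}[Upper Bound for Steps]\label{lem:stepupper}
$\Kst(n,b)=O(f(n,b))$ for all $n>h$ and $b\ge1$.
\end{lemma}
\begin{proof}
For $b\le n$ there is no $b$-fair run, and $\Kst(n,b)=1$. Let $b>n$ and $\Kst(n,b)>2k$. Consider a block of the witness from Lemma~\ref{lem:witness}, and let $\tau$ be its type. It has $k$ steps and at least $\lfloor k/b\rfloor$ rounds, so $k<b\cdot r_\tau(n-h)$. If $\tau$ is not elastic, then $k\le C_0n$. If in addition no anonymous process moves, then no control state repeats, and $k<|\mathcal C|$. Thus $k=O(f_\tau(n,b))$ for all $\tau$ in a feasible set.
\qed
\end{proof}

\begin{lemma}[Lower Bound for Steps]\label{lem:steplower}
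If $n$ and $b/n$ are sufficiently large, then $\Kst(n,b)=\Omega(f(n,b))$.
\end{lemma}
\begin{proof}
We may assume $f\ne1$. Let $T$ be a feasible set with $\min_{\tau\in T}f_\tau=f$. Let $s$ be the number of blocks $\beta_1,\dots,\beta_s$ in its lasso, and put $N=N_{T,n}$ and $\ell=\lfloor b/(2s+4)\rfloor$. For every elastic type, fix a representative that visits a configuration twice. Let $w\ge1$ bound the widths of these representatives. If $n$ and $b/n$ are large, then $N\ge w$. Moreover, the blocks of $x_{T,n}$ and the extensions of representatives to width $n-h$ have length $O(n)$, and hence at most $\ell$.

Consider a segment of width $n-h$ and elastic type in which each effect is shared by at least $w$ processes. We can \emph{stretch} it as follows. By Lemma~\ref{lem:replace}, replace it by an extension of the representative. This extension still visits a configuration twice. Repeat the cycle in between until the length lies in $[\ell,2\ell]$.

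\smartpar{Construction.}
We treat every block of $x_{T,n}$ according to its type $\tau$.
\begin{enumerate}
\item If $\tau$ is not elastic, keep the block. Since $f_\tau\ne1$, some anonymous process moves in it, and so do all its instances. The block has at least $N=\Omega(n)$ steps.
\item If $\tau$ is elastic and $\alpha_\tau=0$, stretch the block. It then has $\Omega(b)$ steps.
\item If $\alpha_\tau\ge1$, choose a segment of type $\tau$ and width at most $N/w$ with $\Omega(n^{\alpha_\tau})$ rounds, or with as many rounds as desired if $\alpha_\tau=\infty$. Divide it into as many pieces as possible that have at least $C_0+1$ rounds each. The pieces are complete, and their types are elastic by Lemma~\ref{lem:elastic}. Extend the segment so that every anonymous process has $w$ instances, and use it to replace the block by Lemma~\ref{lem:replace}. The pieces keep their types, and in each piece every effect is shared by at least $w$ processes. Stretch every piece. The block then has $\Omega(b\,n^{\alpha_\tau})$ steps, or as many as desired.
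\end{enumerate}

The result is a witness, and by Lemma~\ref{lem:witness} it remains to check that it is $b$-fair. Regard each block from the first two cases as a single piece. All pieces have at most $2\ell$ steps, so any $b\ge2\ell(s+2)$ consecutive steps contain $s$ consecutive whole pieces. If one of these stems from the third case, it is complete. Otherwise they are $s$ consecutive blocks, and they include a substitute for each block in the period of the lasso. Every process moves in that period, and substitution preserves the set of moving processes.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:steps}]
The inequalities are Lemmas~\ref{lem:stepupper} and~\ref{lem:steplower}. For $d\ge1$, we have $f_\tau\ge b\,n^d$ iff $\alpha_\tau\ge d$. This gives the relation to $\Krd$, and with it the bound $|Q_B|-1$ on the exponent. By Lemma~\ref{lem:pspace}, $f$ can be computed in polynomial space in the same way as $d$ in Theorem~\ref{thm:rounds}.

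The server example yields $b\,n^d$ for $d\ge1$, and a valid and an unsatisfiable formula yield $1$ and $\infty$. For the other two cases let $\varphi=\Fp\done$, and let $A$ have only the unguarded transitions $\wait\to\done$ and $\done\to\done$. If $B$ is a single state with an unguarded self-loop, then $\Kst(n,b)=b$ for $b>n$. If $B$ has an unguarded transition $\init\to q$ and a self-loop on $q$ with guard $\exists\{\done\}$, then $\Kst(n,b)=n+1$ for $b>n$.
\qed
\end{proof}

\begin{remark}
The constant in the condition $b\ge Cn$ must depend on the system. Take the last template $A$ and an unsatisfiable formula. Let $B$ be a chain of $\lambda$ transitions with guard $\exists\{\wait\}$ that ends in an unguarded self-loop. Then $f=\infty$, but for $b\le\lambda n$ there is no $b$-fair run, and $\Kst(n,b)=1$.
\end{remark}

\begin{remark}
We have $f\ne\infty$ iff $\sys$ satisfies $\varphi$ under global bounded fairness for all $n>h$. So computing $f$ includes the yes-or-no problem. It is PSPACE-hard, as is computing $d$ in Theorem~\ref{thm:rounds}. Indeed, let $A$ be a Kripke structure, $B$ a single looping state, and $\varphi$ an \LX{} formula. Then the bounds are finite iff $A$ satisfies $\varphi$, which is PSPACE-hard to decide~\cite{SC}.
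\end{remark}

\section{Systems with Stronger Synchronization}

\subsection{Barriers}

A barrier cannot be passed while a process is idle, so the repair loops of Lemma~\ref{lem:lower} need not exist. This changes the set of possible exponents.

\begin{theorem}[Barriers]\label{thm:barriers}
For every system with the four kinds of steps and every specification, $\Krd(n)=\Theta(n^\alpha)$ for a computable $\alpha\in\{0,\infty\}\cup\mathbb Q_{\ge1}$. Every $\alpha\in\mathbb Q_{\ge1}$ occurs for the specification $\Fp\done$ and a system with only disjunctive guards and barriers.
\end{theorem}

A \emph{max-plus automaton} is a nondeterministic finite automaton whose transitions carry weights in $\Nat$. It maps a word to the largest total weight of an accepting run, or to $-\infty$ if there is none. We use the following result.

\begin{theorem}[Colcombet, Daviaud, Zuleger~\cite{CDZ}]\label{thm:cdz}
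Given a max-plus automaton over a nonempty alphabet that computes a function $F$, one can compute $\delta\in\mathbb Q_{\ge1}\cup\{\infty\}$ such that $\sup\{|v|\mid F(v)\le m\}=\Theta(m^\delta)$.
\end{theorem}

By Lemmas~\ref{lem:reduction}, \ref{lem:loops} and~\ref{lem:pspace}, the next lemma implies the first part of Theorem~\ref{thm:barriers}. Its proof is dual to an argument of Colcombet, Fijalkow and Ohlmann~\cite{CFO}, who express maximal flows by a min-plus automaton that guesses a cut.

\begin{lemma}[Loops with Barriers]
For every type $\pi$, we have $M_\pi(m)=\Theta(m^\delta)$ for a computable $\delta\in\{0,\infty\}\cup\mathbb Q_{\ge1}$.
\end{lemma}
\begin{proof}
Let $S$ be the set of effects of $\pi$, and compute $\mathcal G_\pi$. If it is empty, then $\delta=0$. Otherwise, a word $v=G_1\cdots G_k$ over $\mathcal G_\pi$ defines a layered graph on $S\times\{0,\dots,k\}$, with the edges $G_j$ from layer $j-1$ to layer $j$. Let $\cov(v)$ be the least number of paths from layer $0$ to layer $k$ that cover all edges, and let $g(m)=\sup\{|v|\mid\cov(v)\le m\}$.

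Fix a complete loop for each graph in $\mathcal G_\pi$, and let $w$ bound their widths. Then
\[
M_\pi(m)\le1+g(m)\le M_\pi(wm).
\]
For the first inequality, the processes in a concatenation of loops trace paths that cover its layered graph. For the second, put $w$ processes on each path of a cover. Every edge of $G_j$ is then assigned at least $w$ processes. So an extension of the fixed loop for $G_j$ takes each process along its path.

By Theorem~\ref{thm:cdz}, it remains to compute $\cov$ with a max-plus automaton. Order the edges of the layered graph by occurrence along a common path. Every chain lies on a path from layer $0$ to layer $k$, because all elements of $S$ have incoming and outgoing edges in every $G_j$. By Dilworth's theorem~\cite{Dilworth}, $\cov(v)$ is the largest size of an antichain. The edges that enter a successor-closed set of vertices from outside form an antichain. Conversely, all edges of an antichain enter the set of vertices that are reachable from their targets. So $\cov(v)$ is the largest number of edges that enter a successor-closed set.

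The automaton guesses such a set layer by layer. Its states are the subsets of $S$, all initial and final. It can go from $Y$ to $Y'$ on $G$ if all $G$-successors of $Y$ are in $Y'$, with weight $|G\cap((S\setminus Y)\times Y')|$.
\qed
\end{proof}

The second part of Theorem~\ref{thm:barriers} is the following lemma.

\begin{lemma}[Rational Exponents]
For all integers $\mu\ge\nu\ge1$, some system with disjunctive guards and barriers has $\Krd(n)=\Theta(n^{\mu/\nu})$ for $\Fp\done$.
\end{lemma}
\begin{proof}
For $1\le j\le\mu$, let $I_j\subseteq\{1,\dots,\mu\}$ be the cyclic interval of length $\nu$ that starts at $j$. Every number belongs to $I_j$ for exactly $\nu$ indices $j$.

\smartpar{Construction.}
The barriers are named $1,\dots,\mu$. Template $B$ has the states $\init$ and $(j,l)$ for $1\le j\le\mu$ and $0\le l\le\mu$. Barrier $i$ leads from $\init$ to $\init$ and from $(j,l)$ to $(j,\max(i,l))$. There are unguarded transitions $\init\to(j,0)$, and $(j,l)\to(j,0)$ for $l\ge1$ with $l\notin I_j$. Template $A$ starts in $a_0$ and has transitions $a_{j-1}\to a_j$ with guard $\exists\{(j,0)\}$ for $1\le j\le\mu$. Every barrier leads from $a_\mu$ to $a_0$ and from $\done$ to $\done$. Finally, there is an unguarded transition $a_0\to\done$.

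A \emph{phase} is the part of a run that leads up to a barrier passed from $a_\mu$, beginning after the previous barrier if there is one. Each barrier is a complete step, and $A$ moves $\mu+1$ times for each phase and its barrier. So it suffices to show that the largest number of phases in a run is $\Theta(n^{\mu/\nu})$.

\smartpar{Upper bound.}
In each phase and for each $j$, choose a process that satisfies the guard $\exists\{(j,0)\}$, and call it the \emph{$j$-supplier}. Suppose that two phases have the same $j$-supplier. Between any two successive phases in which it is in $(j,0)$, the largest barrier is not in $I_j$, since otherwise it could not return. Hence the largest barrier between the two given phases is not in $I_j$.

An \emph{$l$-group} is a maximal interval of phases between which all barriers are at most $l$. Let $c_j(H)$ be the number of distinct $j$-suppliers in a group $H$. We show by induction on $l$ that
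\[
|H|\le\prod_{j=1}^{\mu}c_j(H)^{1/\nu}.
\]
A $0$-group is a single phase, and the claim holds. For $l\ge1$, an $l$-group $H$ consists of $(l-1)$-groups $H'$ that are separated by the barrier $l$. We always have $c_j(H')\le c_j(H)$. If $l\in I_j$, then different $H'$ share no $j$-supplier, so $\sum_{H'}c_j(H')=c_j(H)$. As in the proof of the Loomis--Whitney inequality, we apply H\"older's inequality to these $\nu$ indices:
\[
|H|\le\prod_{j:\,l\notin I_j}c_j(H)^{1/\nu}\sum_{H'}\prod_{j:\,l\in I_j}c_j(H')^{1/\nu}\le\prod_{j=1}^{\mu}c_j(H)^{1/\nu}.
\]
The phases of any finite prefix form one $\mu$-group, so there are at most $n^{\mu/\nu}$ phases.

\smartpar{Lower bound.}
Let $N=\lfloor(n/\mu)^{1/\nu}\rfloor$. Index the phases, in increasing order, by the numbers with $\mu$ digits in base $N$, where digit $\mu$ is the most significant. Between consecutive phases, use as barrier the highest digit position that changes. Then the largest barrier between any two phases is the highest position at which they differ.

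For each $j$, reserve $N^\nu$ processes, one for each assignment to the digits in $I_j$. Each is the $j$-supplier of the phases that match its assignment. When it is first needed, it comes from $\init$. When it is needed again, it is in a state $(j,l)$ with $l\notin I_j$, and it can return to $(j,0)$. This gives $N^\mu=\Omega(n^{\mu/\nu})$ phases. After the last barrier, $A$ moves to $\done$, and further barriers make the run fair.
\qed
\end{proof}

\subsection{Pairwise Rendezvous}

In a \emph{pairwise rendezvous}, exactly two processes take matching transitions in one step. A single process can then no longer be copied. Although parameterized model checking of linear-time properties of $A$ is decidable for such systems~\cite{GS}, promptness bounds cannot be classified effectively.

\begin{proposition}
From a two-counter machine, one can construct a system with unguarded transitions and pairwise rendezvous, and a specification, such that $\Krd(n)\le2$ for all $n$ if the machine does not halt, and $\Krd(n)=\infty$ for all large $n$ if it does.
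\end{proposition}
\begin{proof}
Template $A$ follows the instructions of the machine, and counter $i$ is the number of $B$-processes in a state $q_i$. An increment or decrement is a rendezvous that moves one process between $\init$ and $q_i$. When $A$ takes the zero branch of a test of counter $i$, it passes through an additional \emph{waiting state for $i$}. The state $\init$ and all states of $A$ have unguarded self-loops. A process in $q_i$ can take a self-loop only by a rendezvous with a self-loop of $A$. This rendezvous is offered in all states of $A$ except the waiting states for $i$. Let $z$ say that $A$ is in a waiting state, and let
\[
\varphi=\mathbf G\,\neg\mathsf{halt}\ \lor\ \mathbf F\bigl(\neg z\land(\neg z\U(z\land\Fp\neg z))\bigr).
\]
If a fair run violates $\varphi$ with bound $2$, it reaches $\mathsf{halt}$, and each stay in a waiting state contains a complete factor. A process in $q_i$ cannot move while $A$ is in a waiting state for $i$. So all zero tests are correct, and the machine halts. Conversely, a halting computation can be simulated with sufficiently many processes, spending any desired number of rounds in each waiting state. The simulation can be continued fairly in $\mathsf{halt}$.
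\qed
\end{proof}

\section{Conclusions}

For disjunctive systems under global bounded fairness, we have determined the order of the least promptness bound of every \PL{} specification, when $n$ and $b/n$ are large. It can be computed in polynomial space, the same complexity as LTL model checking of a single finite system. When time is measured in rounds, the analysis extends to registers, lossy broadcasts and barriers. Two properties of the communication primitives explain the results: copying a process yields a computable rational exponent, and leaving a process idle makes that exponent an integer.

Several questions remain open. Our lower bounds do not cover nearly round-robin schedulers, where $b/n$ is small. We have not determined the bounds in steps for registers and lossy broadcasts, where the proof of Lemma~\ref{lem:elastic} does not apply, or the complexity of computing the exponent with barriers. Finally, our constants can be very large, and it would be useful to compute good ones.

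\begin{thebibliography}{99}

\bibitem{AETP} Alur, R., Etessami, K., La Torre, S., Peled, D.: Parametric temporal logic for ``model measuring''. ACM Trans. Comput. Log. 2(3) (2001)

\bibitem{AJK} Au{\ss}erlechner, S., Jacobs, S., Khalimov, A.: Tight cutoffs for guarded protocols with fairness. In: VMCAI (2016)

\bibitem{BDGGG} Bertrand, N., Dewaskar, M., Genest, B., Gimbert, H., Godbole, A.A.: Controlling a population. Log. Methods Comput. Sci. 15(3) (2019)

\bibitem{Bloem} Bloem, R., Jacobs, S., Khalimov, A., Konnov, I., Rubin, S., Veith, H., Widder, J.: Decidability of Parameterized Verification. Morgan \& Claypool (2015)

\bibitem{BEK} Blondin, M., Esparza, J., Ku\v{c}era, A.: Automatic analysis of expected termination time for population protocols. In: CONCUR (2018). arXiv:1807.00331

\bibitem{BCK} Br\'azdil, T., Chatterjee, K., Ku\v{c}era, A., Novotn\'y, P., Velan, D., Zuleger, F.: Efficient algorithms for asymptotic bounds on termination time in VASS. In: LICS (2018)

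\bibitem{CDZ} Colcombet, T., Daviaud, L., Zuleger, F.: Size-change abstraction and max-plus automata. In: MFCS. LNCS, vol. 8634, pp. 208--219 (2014)

\bibitem{CFO} Colcombet, T., Fijalkow, N., Ohlmann, P.: Controlling a random population. Log. Methods Comput. Sci. 17(4) (2021). arXiv:1911.01195

\bibitem{DSTZ} Delzanno, G., Sangnier, A., Traverso, R., Zavattaro, G.: On the complexity of parameterized reachability in reconfigurable broadcast networks. In: FSTTCS (2012)

\bibitem{Dilworth} Dilworth, R.P.: A decomposition theorem for partially ordered sets. Ann. Math. 51(1) (1950)

\bibitem{EJW} Eichler, P., Jacobs, S., Weil-Kennedy, C.: Parameterized verification of systems with precise (0,1)-counter abstraction. In: VMCAI (2025). arXiv:2408.05954

\bibitem{EK} Emerson, E.A., Kahlon, V.: Reducing model checking of the many to the few. In: CADE (2000)

\bibitem{EGM} Esparza, J., Ganty, P., Majumdar, R.: Parameterized verification of asynchronous shared-memory systems. J. ACM 63(1) (2016)

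\bibitem{GS} German, S.M., Sistla, A.P.: Reasoning about systems with many processes. J. ACM 39(3) (1992)

\bibitem{JSZ} Jacobs, S., Sakr, M., Zimmermann, M.: Promptness and bounded fairness in concurrent and parameterized systems. In: VMCAI (2020). arXiv:1911.03122

\bibitem{KPV} Kupferman, O., Piterman, N., Vardi, M.Y.: From liveness to promptness. Formal Methods Syst. Des. 34(2) (2009)

\bibitem{SC} Sistla, A.P., Clarke, E.M.: The complexity of propositional linear temporal logics. J. ACM 32(3) (1985)

\bibitem{VW} Vardi, M.Y., Wolper, P.: An automata-theoretic approach to automatic program verification. In: LICS (1986)

\bibitem{Zuleger} Zuleger, F.: The polynomial complexity of vector addition systems with states. In: FoSSaCS (2020). arXiv:1907.01076

\end{thebibliography}
\end{document}
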